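\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{\bf\Large On the Fast Convergence of the Augmented Lagrangian Method with a Relative Error Criterion under an Error Bound on the Multipliers Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

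\begin{document}
\maketitle

\begin{abstract}
We study the augmented Lagrangian method for convex programming with the relative error criterion of Eckstein and Silva. Zhao and Chen proved that it converges linearly when the KKT residual bounds both the primal and the dual error and the penalty parameter exceeds a threshold. We show that no primal error bound is needed. If the residual bounds the error in the multipliers, and the primal iterates are bounded or merely approach the solution set, then the multipliers converge R-linearly above a smaller threshold, which is best possible. For large penalty parameters the multipliers themselves, and not only their distances to the solution set, converge Q-linearly with a modulus inversely proportional to the penalty parameter. When the multiplier is unique and the primal solution set is bounded, our error bound is also necessary for this property. Strong concavity of the dual function cannot replace it. The bound holds automatically for a large class of degenerate problems with polyhedral constraints.
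\end{abstract}

\section{Introduction}

Much of the appeal of the augmented Lagrangian method \cite{hestenes,powell} comes from its \emph{fast} local convergence: the multipliers converge linearly, with a modulus of the order of the reciprocal of the penalty parameter. If the subproblems are solved to summable tolerances, the method is an inexact proximal point algorithm (PPA) on the dual problem \cite{roc76}. Fast convergence then follows from an error bound for the dual problem alone \cite{luque,cui,lrs}.

This paper asks which error bound is responsible for fast convergence under the relative criterion of Eckstein and Silva \cite{es}. That criterion has a single tolerance $\sigma\in[0,1)$ and can be checked from one subgradient, but the PPA theory does not apply to it. We consider the problem
\begin{equation}\label{prob}
\min_{x\in\cX}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0.
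\end{equation}
Here $\cX$ is a Euclidean space, $f:\cX\to(-\infty,+\infty]$ is closed, proper and convex, $h:\cX\to\R^{m_1}$ is affine, and the components of $g:\cX\to\R^{m_2}$ are convex and continuously differentiable. We write $X^*$ and $P^*$ for the primal and dual solution sets, and $T$ for the subdifferential mapping of the Lagrangian.

Global convergence of the multipliers $p^k$ was established in \cite{es,as}. The closest earlier result on their rate is due to Zhao and Chen \cite{zc}. They assume that, for some $\kappa,\epsilon>0$,
\begin{equation}\label{pdeb}
\dist\big((x,p),X^*\times P^*\big)\le\kappa\|(y,u)\|
\quad\text{whenever }(y,u)\in T(x,p),\ \|(y,u)\|\le\epsilon,
\end{equation}
and that the penalty parameters satisfy $\liminf c_k>2\kappa(\sigma+\sqrt\sigma)$. They conclude that, for large $k$,
\begin{equation}\label{zcrate}
\dist(p^k,P^*)\le\frac{\kappa\sqrt{1+\sigma}}{\sqrt{c_k^2-2\kappa(\sigma+\sqrt\sigma)c_k+\kappa^2(1+\sigma)}}\,\dist(p^{k-1},P^*).
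\end{equation}
They also remark that, since the primal iterates need not converge, it is impracticable to weaken \eqref{pdeb} to calmness. Later work has added relaxation to the criterion \cite{ey}, obtained sublinear rates for related criteria \cite{qu}, and extended the linear rate to proximal versions of the method \cite{ripalm,rip2}. The linear rates in \cite{ripalm,rip2} again rest on an error bound for the primal--dual pair, as do the local analyses in \cite{ks,hs}. Such a bound already fails for minimizing $x_1^4+x_2^4$ subject to $x_1=x_2$.

We replace \eqref{pdeb} by a local bound on the multipliers only,
\[
\dist(p,P^*)\le\alpha\|y\|+\beta\|u\|,\qquad (y,u)\in T(x,p).
\]
Of the primal iterates we ask only that they approach $X^*$, at no particular speed. This is automatic if they are bounded or if $X^*$ is bounded. Our results are the following.
\begin{enumerate}
\item If $\liminf c_k>2\alpha\sqrt\sigma$, the multipliers converge R-linearly to their limit $\bar p$. For large $c_k$ the error $\|p^k-\bar p\|$ decreases Q-linearly with modulus $O(1/c_k)$ (Theorem \ref{thm:main}). Neither $X^*$ nor $P^*$ has to be a singleton, and calmness of $T^{-1}$ is a special case when the primal iterates are bounded.
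\item If $\sigma>0$, $X^*$ is bounded and the multiplier is unique, then the bound is \emph{equivalent} to a modulus $O(1/c_k)$ along all runs with $c_k\to\infty$ (Theorem \ref{thm:nec}).
\item The threshold $2\alpha\sqrt\sigma$ cannot be lowered, the condition on the primal iterates cannot be omitted, and an error bound for the dual problem alone is not enough (Section \ref{sec:sharp}).
\item If $f$ is a sum of smooth or polyhedral convex functions of linear forms and the constraints are affine, then no error bound has to be assumed (Theorem \ref{thm:ridge}).
\end{enumerate}
As a byproduct, under \eqref{pdeb} itself, $\sigma+\sqrt\sigma$ can be replaced by $\sqrt\sigma$ in both the threshold and the modulus of \cite{zc} (Proposition \ref{prop:zc}).

The proof in \cite{zc} uses the primal error bound to make $\{p^k\}$ eventually Fej\'er monotone, and that step is not available here. Instead we show that the dual steps are asymptotically normal to $P^*$, and we build a Lyapunov function from this fact. Approach along normal directions is known for the PPA \cite{roc21} and for Fej\'er monotone sequences \cite{bkw}, and Rockafellar \cite{roc21} used it to obtain Q-linear convergence of the iterates. We borrow that idea, but have to establish it without Fej\'er monotonicity.

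Sections \ref{sec:pre} and \ref{sec:algo} recall the Lagrangian setting and the algorithm. Section \ref{sec:rate} contains the results, and Section \ref{sec:con} concludes.

\subsection*{Notation}
For a nonempty closed convex set $C$, we denote by $\Pi_C$, $N_C$, $\ri C$ and $\iota_C$ its projector, normal cone mapping, relative interior and indicator function. Product spaces carry the Euclidean product norm. The conjugate of a function $\phi$ is $\phi^*$, and the adjoint of a linear map $A$ is $A^*$. The symbol $o(1)$ stands for a real sequence that tends to zero.

\section{Preliminaries}\label{sec:pre}

Put $m=m_1+m_2$, $G=(h,g)$, $\cK=\R^{m_1}\times\R^{m_2}_+$ and $p=(\lambda,\mu)$. The Lagrangian of \eqref{prob} is $\cL(x,p)=f(x)+\ip{p}{G(x)}$ for $p\in\cK$, and $-\infty$ otherwise. The dual problem is to maximize $d(p)=\inf_x\cL(x,p)$. The mapping $T=\partial\cL$ is given by
\begin{equation}\label{defT}
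(y,u)\in T(x,p)\iff
y\in\partial f(x)+\nabla h(x)\lambda+\nabla g(x)\mu,\quad G(x)+u\in N_\cK(p).
\end{equation}
Its zeros are the KKT points. \emph{We assume throughout that a KKT point exists}, so that $T^{-1}(0)=X^*\times P^*$. The mapping $T$ is maximal monotone \cite{rocbook,roc76}. Hence its graph is closed, and by Minty's theorem \cite[Theorem 12.12]{rw} the mapping $T+H$ is surjective for every self-adjoint positive definite $H$.

The following fact is known; compare \cite[Theorem 3.6]{lrs}.

\begin{lemma}\label{lem:bdd}
Let $(y_j,u_j)\in T(x_j,p_j)$ with $(y_j,u_j)\to0$ and $\{p_j\}$ bounded. If $X^*$ is bounded, then so is $\{x_j\}$.
\end{lemma}
\begin{proof}
Otherwise we may assume that $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to e$. Let $v\in T(z)$. Dividing $\ip{(y_j,u_j)-v}{(x_j,p_j)-z}\ge0$ by $\|x_j\|$ gives $\ip{-v}{(e,0)}\ge0$ in the limit. So $\ip{-v}{z^*+t(e,0)-z}\ge0$ for every $z^*\in T^{-1}(0)$ and $t\ge0$. By maximality $z^*+t(e,0)\in T^{-1}(0)$ for all $t\ge0$, a contradiction.
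\end{proof}

\section{The Inexact Augmented Lagrangian Method}\label{sec:algo}

For $c>0$ the augmented Lagrangian is
\[
\cL_c(x,p)=f(x)+\frac1{2c}\big(\|\Pi_\cK(p+cG(x))\|^2-\|p\|^2\big).
\]
The method of \cite{es}, in the form studied in \cite{zc}, reads as follows.

\begin{center}
\fbox{\begin{minipage}{.95\textwidth}
\textbf{Algorithm 1.} Fix $\sigma\in[0,1)$ and penalty parameters $c_k$ with $\underline c:=\inf_kc_k>0$. Start from $p^0\in\cK$ and $w^0\in\cX$. For $k=1,2,\dots$:
\begin{enumerate}
\item[\bf 1.] Compute $x^k$ and $y^k\in\partial_x\cL_{c_k}(x^k,p^{k-1})$ with
\[
\frac2{c_k}|\ip{w^{k-1}-x^k}{y^k}|+\|y^k\|^2\le\sigma\Big(\|h(x^k)\|^2+\big\|\min\{\mu^{k-1}/c_k,-g(x^k)\}\big\|^2\Big).
\]
\item[\bf 2.] Put $p^k=\Pi_\cK(p^{k-1}+c_kG(x^k))$ and $w^k=w^{k-1}-c_ky^k$.
\end{enumerate}
\end{minipage}}
\end{center}

A \emph{run} is an infinite sequence generated by Algorithm 1. Let $u^k=(p^{k-1}-p^k)/c_k$. The update of $p^k$ is equivalent to $G(x^k)+u^k\in N_\cK(p^k)$, and $\partial_x\cL_{c_k}(x^k,p^{k-1})=\partial_x\cL(x^k,p^k)$. Therefore the runs are exactly the sequences with $p^0\in\cK$ that satisfy
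\begin{gather}
(y^k,u^k)\in T(x^k,p^k),\qquad p^k=p^{k-1}-c_ku^k,\qquad w^k=w^{k-1}-c_ky^k,\label{iter}\\
\frac2{c_k}|\ip{w^{k-1}-x^k}{y^k}|+\|y^k\|^2\le\sigma\|u^k\|^2.\label{crit}
\end{gather}
In particular $\|y^k\|\le\sqrt\sigma\|u^k\|$. Monotonicity of $T$ between $(x^k,p^k)$ and $(\Pi_{X^*}(x^k),p^*)$ then gives
\begin{equation}\label{mono}
\ip{u^k}{p^*-p^k}\le\sqrt\sigma\,\|u^k\|\dist(x^k,X^*)\qquad\forall p^*\in P^*.
\end{equation}
We use the following result of \cite[Proposition 1]{es} and \cite[Proposition 2]{as}, as stated for problem \eqref{prob} in \cite[Section 3]{zc}.

\begin{theorem}\label{thm:global}
In every run, $(y^k,u^k)\to0$ and $\{p^k\}$ converges to some $\bar p\in P^*$.
\end{theorem}

\section{Convergence Rate Analysis}\label{sec:rate}

\subsection{A multiplier error bound condition}

\begin{definition}
Let $\emptyset\ne Z\subseteq X^*$ and $\bar p\in P^*$. The \emph{multiplier error bound} holds at $(Z,\bar p)$ with constants $\alpha,\beta\ge0$ if there is $\epsilon>0$ such that
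\begin{equation}\label{meb}
\dist(p,P^*)\le\alpha\|y\|+\beta\|u\|
\end{equation}
whenever $(y,u)\in T(x,p)$ and each of $\dist(x,Z)$, $\|p-\bar p\|$ and $\|(y,u)\|$ is at most $\epsilon$.
\end{definition}

For a run with dual limit $\bar p$ we make the following assumption.

\begin{assumption}\label{ass}
There is a nonempty set $Z\subseteq X^*$ such that $\dist(x^k,Z)\to0$ and the multiplier error bound holds at $(Z,\bar p)$ with constants $\alpha,\beta$.
\end{assumption}

\begin{remark}\label{rem:ass}
(i) By Theorem \ref{thm:global}, condition \eqref{pdeb} implies Assumption \ref{ass} with $Z=X^*$ and $\alpha=\beta=\kappa$.

(ii) Suppose that $\{x^k\}$ is bounded, which by Lemma \ref{lem:bdd} is the case if $X^*$ is. Its accumulation points form a compact set $Z\subseteq X^*$, and $\dist(x^k,Z)\to0$. By a finite covering argument, Assumption \ref{ass} holds with some constants as soon as the multiplier error bound holds at $(\{x^*\},\bar p)$ for each $x^*\in Z$. In particular, calmness of $T^{-1}$ at the origin for these points $(x^*,\bar p)$ is sufficient.

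(iii) Consider $\min\{x_1^4+x_2^4: x_1-x_2=0\}$, whose only KKT point is the origin. At $x=(t,t)$ and $p=0$ the residual is $O(|t|^3)$, so $T^{-1}$ is not calm. However, $u=x_2-x_1$ and $2p=y_1-y_2+4(x_2^3-x_1^3)$. Thus \eqref{meb} holds near the origin with $\alpha=1/\sqrt2$ and any $\beta>0$.
\end{remark}

\subsection{The convergence rate}

Given $\alpha$ and $\beta$, we write
\[
\gamma:=\alpha\sqrt\sigma,\qquad \theta:=\alpha\sqrt\sigma+\beta.
\]

\begin{theorem}\label{thm:main}
Consider a run that satisfies Assumption \ref{ass} and
\begin{equation}\label{thr}
\liminf_{k\to\infty}c_k>2\gamma.
\end{equation}
\begin{enumerate}
\item[(a)] The remaining path length $R_k:=\sum_{j>k}\|p^j-p^{j-1}\|$ is finite. There is $C>0$ such that, for all large $k$,
\begin{equation}\label{resa}
\|p^k-\bar p\|\le R_k\le\frac{C}{C+c_k}R_{k-1},\qquad
\|p^k-\bar p\|\le(1+o(1))\dist(p^k,P^*).
\end{equation}
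Hence $\{p^k\}$ and $\{w^k\}$ converge R-linearly. Moreover, $\|y^k\|$, $\|h(x^k)\|$, $\|\max\{0,g(x^k)\}\|$ and $|f(x^k)-d(\bar p)|$ are all $O(R_{k-1}/c_k)$.
\item[(b)] If $\liminf c_k>2\theta$, then $p^k\to\bar p$ Q-linearly: for all large $k$,
\begin{equation}\label{resb}
\|p^k-\bar p\|\le(1+o(1))\frac{\theta}{c_k-\theta}\,\|p^{k-1}-\bar p\|.
\end{equation}
In particular, the convergence is Q-superlinear if $c_k\to\infty$.
\item[(c)] If $\bar p\in\ri P^*$, for instance if the multiplier is unique, then \eqref{thr} already gives Q-linear convergence: for all large $k$,
\begin{equation}\label{resc}
\|p^k-\bar p\|\le(1+o(1))\frac{\theta}{\sqrt{c_k^2-2\gamma c_k+\theta^2}}\,\|p^{k-1}-\bar p\|.
\end{equation}
\end{enumerate}
By \eqref{resa}, the estimates \eqref{resb} and \eqref{resc} also hold for the distances to $P^*$.
\end{theorem}

\begin{proof}
Let $S$ be the linear span of $P^*-\bar p$, and let $N=N_{P^*}(\bar p)$. For $v\in\R^m$ write $v=v_\parallel+v_\perp$ with $v_\parallel\in S$ and $v_\perp\in S^\perp$. Put
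\[
e^k=p^k-\bar p,\quad a_k=\|e^k_\perp\|,\quad D_k=\dist(p^k,P^*),\quad s_k=c_k\|u^k\|,\quad \nu_k=c_k\|u^k_\parallel\|.
\]
Thus $e^{k-1}=e^k+c_ku^k$. Throughout the proof $k$ is sufficiently large. Since $P^*\subseteq\bar p+S$, we have $\|(p-\bar p)_\perp\|\le\dist(p,P^*)$ for every $p$. Theorem \ref{thm:global} and Assumption \ref{ass} therefore give
\begin{equation}\label{ebk}
a_k\le D_k\le\theta\|u^k\|.
\end{equation}

\emph{(a) Step 1: the steps are asymptotically normal to $P^*$.}
Divide \eqref{mono} by $\|u^k\|$ when $u^k\neq0$. Since $\dist(x^k,X^*)\to0$ and $p^k\to\bar p$, every accumulation point of the vectors $u^k/\|u^k\|$ lies in $N$. By compactness of the unit sphere, there are $\varepsilon_k\ge0$ with $\varepsilon_k\to0$ and
\begin{equation}\label{normal}
\dist(u^k,N)\le\varepsilon_k\|u^k\|.
\end{equation}
Choose $\hat p\in\ri P^*$ and $r>0$ such that $\hat p+rb\in P^*$ for all $b\in S$ with $\|b\|\le1$. Put $\zeta=(\bar p-\hat p)/r$. For $n\in N$, maximizing over $b$ in $\ip{n}{\hat p+rb-\bar p}\le0$ gives $\ip{\zeta}{n}\ge\|n_\parallel\|$. With \eqref{normal} this yields
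\begin{equation}\label{zeta}
\ip{\zeta}{e^{k-1}-e^k}\ge\nu_k-(1+\|\zeta\|)\varepsilon_ks_k.
\end{equation}

\emph{Step 2: a substitute for Fej\'er monotonicity.} We claim that
\begin{equation}\label{key}
\ip{u^k_\perp}{e^k}\ge-\gamma\|u^k\|^2-\beta\|u^k\|\|u^k_\parallel\|-\tfrac14(\alpha+\beta)^2\|u^k\|^{5/2}.
\end{equation}
To prove it, we apply the error bound at an auxiliary point whose residual is close to $(y^k,u^k_\parallel)$. We may assume $U:=\|u^k\|>0$. Put $\tau=\sqrt U$ and $z^k=(x^k,p^k)$. By Minty's theorem there is $z'=(x',p')$ with
\[
(y',u'):=(y^k,u^k_\parallel)+\tau(z^k-z')\in T(z').
\]
Let $\Delta=\|z^k-z'\|$. Monotonicity between $z^k$ and $z'$ gives
\begin{equation}\label{aux}
\ip{u^k_\perp}{p^k-p'}\ge\tau\Delta^2.
\end{equation}
Hence $\Delta\le\sqrt U$ and $\|(y',u')\|\le3U$. Since $U\to0$, the bound \eqref{meb} applies at $z'$, and
\[
\|(p'-\bar p)_\perp\|\le\dist(p',P^*)\le\gamma U+\beta\|u^k_\parallel\|+(\alpha+\beta)\tau\Delta.
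\]
Adding $\ip{u^k_\perp}{p'-\bar p}$ to both sides of \eqref{aux}, we obtain
\[
\ip{u^k_\perp}{e^k}\ge-\gamma U^2-\beta U\|u^k_\parallel\|+\tau\big(\Delta^2-(\alpha+\beta)U\Delta\big).
\]
The last bracket is at least $-(\alpha+\beta)^2U^2/4$, which proves \eqref{key}.

\emph{Step 3: a Lyapunov function.} Expanding the square gives
\[
a_{k-1}^2-a_k^2=2c_k\ip{u^k_\perp}{e^k}+s_k^2-\nu_k^2.
\]
By \eqref{key}, \eqref{thr} and $\nu_k\le s_k$, there is $\delta\in(0,1)$ such that
\begin{equation}\label{asq}
a_{k-1}^2-a_k^2\ge\Big(1-\frac{2\gamma+o(1)}{c_k}\Big)s_k^2-\Big(1+\frac{2\beta}{c_k}\Big)s_k\nu_k\ge s_k(\delta s_k-C_1\nu_k),
\end{equation}
where $C_1=1+2\beta/\underline c$. From \eqref{ebk} and $|a_{k-1}-a_k|\le s_k$ we also have $a_{k-1}+a_k\le C_2s_k$, where $C_2=1+2\theta/\underline c$. Put $\eta=\delta/(4C_2)$ and $\Lambda=4C_1/\delta$. Then
\begin{equation}\label{alin}
a_{k-1}-a_k\ge2\eta s_k-\Lambda\nu_k.
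\end{equation}
This is trivial if $s_k=0$. If $s_k>0$ and $C_1\nu_k\le\delta s_k/2$, then \eqref{asq} gives $a_{k-1}^2-a_k^2\ge\delta s_k^2/2$, and we divide by $a_{k-1}+a_k$. In the remaining case $\Lambda\nu_k>2s_k$, and \eqref{alin} follows from $a_{k-1}-a_k\ge-s_k$ and $2\eta\le1$.

Define $V_k=a_k+\Lambda\ip{\zeta}{e^k}$. By \eqref{zeta} and \eqref{alin}, $V_{k-1}-V_k\ge\eta s_k$ for all large $k$. Since $V_k\to0$, summation gives
\begin{equation}\label{length}
R_k\le V_k/\eta\le C_3\|e^k\|,\qquad C_3=(1+\Lambda\|\zeta\|)/\eta.
\end{equation}

\emph{Step 4: the error is asymptotically normal to $P^*$.}
The series $e^k=\sum_{j>k}c_ju^j$ converges absolutely, and $\|e^k\|\le R_k$. The distance to the convex cone $N$ is continuous and sublinear. So \eqref{normal} and \eqref{length} imply
\[
\dist(e^k,N)\le\sum_{j>k}\varepsilon_js_j\le C_3\Big(\sup_{j>k}\varepsilon_j\Big)\|e^k\|.
\]
For $n\in N$ we have $\dist(\bar p+n,P^*)=\|n\|$. Taking $n=\Pi_N(e^k)$ gives
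\[
D_k\ge\|e^k\|-2\dist(e^k,N)\ge(1-o(1))\|e^k\|.
\]
This is the last inequality in \eqref{resa}. Together with \eqref{ebk} it shows that
\begin{equation}\label{strong}
\|e^k\|\le\theta_k\|u^k\|,\qquad\theta_k=(1+o(1))\theta.
\end{equation}
Let $C=1+2C_3\theta$. By \eqref{length} and \eqref{strong}, $c_kR_k\le Cs_k=C(R_{k-1}-R_k)$. This completes the proof of \eqref{resa}.

The claim on $\{w^k\}$ follows from $\|w^k-w^{k-1}\|\le\sqrt\sigma s_k$. For the other claims it suffices to give bounds of order $\|u^k\|$, because $\|u^k\|\le R_{k-1}/c_k$. The inclusion $G(x^k)+u^k\in N_\cK(p^k)$ bounds both constraint violations by $\|u^k\|$. It also gives $\ip{p^k}{G(x^k)+u^k}=0$ and $\ip{\bar p}{G(x^k)+u^k}\le0$. With $x^*=\Pi_{X^*}(x^k)$ we conclude that
\begin{gather*}
d(\bar p)\le\cL(x^k,\bar p)\le f(x^k)-\ip{\bar p}{u^k},\\
f(x^k)-\ip{p^k}{u^k}=\cL(x^k,p^k)\le\cL(x^*,p^k)+\ip{y^k}{x^k-x^*}\le d(\bar p)+\|y^k\|\dist(x^k,X^*).
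\end{gather*}
Thus $|f(x^k)-d(\bar p)|=O(\|u^k\|)$.

\medskip
\emph{(b)} Multiply $\|e^{k-1}\|\ge c_k\|u^k\|-\|e^k\|$ by $\theta_k$ and use \eqref{strong}. This gives $\theta_k\|e^{k-1}\|\ge(c_k-\theta_k)\|e^k\|$. Since $c_k-\theta$ stays away from zero, \eqref{resb} follows.

\medskip
\emph{(c)} Take $\hat p=\bar p$ in Step 1. Then $\zeta=0$, and \eqref{zeta} reads $\|u^k_\parallel\|\le\varepsilon_k\|u^k\|$. By \eqref{key} and \eqref{strong}, $\ip{u^k}{e^k}\ge-(\gamma+o(1))\|u^k\|^2$. Therefore
\[
\|e^{k-1}\|^2\ge\|e^k\|^2+c_k\big(c_k-2\gamma-o(1)\big)\|u^k\|^2.
\]
Multiplying by $\theta_k^2$ and using \eqref{strong} and \eqref{thr} gives \eqref{resc}.
\end{proof}

\begin{remark}
The threshold \eqref{thr} does not involve $\beta$. It depends only on how strongly the multipliers react to the stationarity residual $y$. If $\bar p$ lies on the relative boundary of $P^*$ and $2\gamma<\liminf c_k\le2\theta$, the theorem gives Q-linear convergence of $R_k$ but only R-linear convergence of $\|p^k-\bar p\|$.
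\end{remark}

Under \eqref{pdeb}, no restriction on the position of $\bar p$ is needed for a Q-linear rate. The next result refines the one-step argument of \cite{zc}. For $\sigma>0$, its threshold and its modulus are strictly smaller than those of \eqref{zcrate}.

\begin{proposition}\label{prop:zc}
Suppose that \eqref{pdeb} holds and that $\liminf c_k>2\kappa\sqrt\sigma$. Then every run satisfies, for all large $k$,
\[
\dist(p^k,P^*)\le\rho_k\dist(p^{k-1},P^*),\qquad
\rho_k=\frac{\kappa\sqrt{1+\sigma}}{\sqrt{c_k^2-2\kappa\sqrt\sigma\,c_k+\kappa^2(1+\sigma)}}.
\]
Moreover, $\dist(x^k,X^*)\le\kappa\sqrt{1+\sigma}\,\|u^k\|$ and $\|p^k-\bar p\|\le(1+o(1))\rho_k\|p^{k-1}-\bar p\|$.
\end{proposition}
\begin{proof}
Let $\gamma=\kappa\sqrt\sigma$, $U=\|u^k\|$, $\chi=\dist(x^k,X^*)$ and $D_k=\dist(p^k,P^*)$. For large $k$ we have $c_k>2\gamma$ and $\chi^2+D_k^2\le\kappa^2(1+\sigma)U^2$. This gives the primal estimate, and we may assume $U>0$. Put $q=\Pi_{P^*}(p^{k-1})$ and $t=\ip{u^k}{q-p^k}/U$. By \eqref{mono}, $t\le\sqrt\sigma\chi$.

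If $t\le\gamma U$, then
\[
D_{k-1}^2=\|p^k-q+c_ku^k\|^2\ge D_k^2+c_k(c_k-2\gamma)U^2\ge D_k^2/\rho_k^2.
\]
If $t>\gamma U$, then $\sigma>0$ and
\[
D_k^2\le\gamma^2U^2-(t^2-\gamma^2U^2)/\sigma\le2\gamma^2U^2-t^2.
\]
Hence $D_k\le\gamma U$ and $D_k+t\le2\gamma U$. It follows that
\[
D_{k-1}\ge\ip{u^k}{p^{k-1}-q}/U=c_kU-t\ge D_k+(c_k-2\gamma)U\ge\frac{c_k-\gamma}{\gamma}D_k.
\]
The function $\vartheta\mapsto\vartheta/\sqrt{c_k(c_k-2\gamma)+\vartheta^2}$ is increasing, so $\gamma/(c_k-\gamma)\le\rho_k$. Thus $D_k\le\rho_kD_{k-1}$ in both cases. The last claim follows from \eqref{resa} and Remark \ref{rem:ass}(i).
\end{proof}

\subsection{Necessity of the error bound}

The next theorem characterizes fast convergence for each individual problem with a unique multiplier and a bounded solution set.

\begin{theorem}\label{thm:nec}
Let $\sigma\in(0,1)$, let $X^*$ be bounded, and let $P^*=\{\bar p\}$. The following are equivalent.
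\begin{enumerate}
\item[(i)] The multiplier error bound holds at $(X^*,\bar p)$ with some constants.
\item[(ii)] For every run with $c_k\to\infty$ there is $C>0$ such that $\|p^k-\bar p\|\le(C/c_k)\|p^{k-1}-\bar p\|$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Remark \ref{rem:ass}(ii) and Theorem \ref{thm:main}(b) show that (i) implies (ii).

Suppose that (i) fails. Call a sequence $(y_j,u_j)\in T(x_j,p_j)$ \emph{bad} if, with $t_j=\|p_j-\bar p\|$ and $r_j=\|(y_j,u_j)\|$,
\[
0<t_j\to0,\qquad r_j/t_j\to0,\qquad (p_j-\bar p)/t_j\to e\ \text{ for some }e.
\]
We call $e$ its direction. A bad sequence exists: take points that violate \eqref{meb} for $\alpha=\beta=j$ and $\epsilon=1/j$, and pass to a subsequence. Call $q\in\cK$ \emph{admissible} if $\ip{q-\bar p}{e}>0$ for the direction $e$ of some bad sequence. In any bad sequence, all but finitely many $p_j$ are admissible.

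\emph{Claim.} Let $q$ be admissible, $w\in\cX$ and $\Gamma>0$. Then some iteration of Algorithm 1 from $(q,w)$, with a penalty parameter $c\ge\Gamma$, produces an admissible $p$ with $c\|p-\bar p\|\ge\Gamma\|q-\bar p\|$.

Start from an admissible $p^0$ and apply the claim with $\Gamma=k$ at iteration $k$. The resulting run has $c_k\ge k$ and $c_k\|p^k-\bar p\|\ge k\|p^{k-1}-\bar p\|>0$, so (ii) fails.

To prove the claim, take a bad sequence whose direction satisfies $\ip{q-\bar p}{e}>0$. Put $\hat c_j=(t_j(r_j+t_j^2))^{-1/2}$. Then $\hat c_jt_j\to\infty$, $\hat c_jr_j\to0$ and $\hat c_j\to\infty$. By Minty's theorem there are $(x_j',p_j')$ with
\[
(y_j',u_j'):=\big(y_j+\hat c_j^{-2}(x_j-x_j'),\ \hat c_j^{-1}(q-p_j')\big)\in T(x_j',p_j').
\]
Let $q_j=q-p_j-\hat c_ju_j$, so that $q_j\to q-\bar p$. Monotonicity between $(x_j,p_j)$ and $(x_j',p_j')$ gives
\begin{equation}\label{necmono}
\|p_j'-p_j\|^2+\hat c_j^{-1}\|x_j'-x_j\|^2\le\ip{q_j}{p_j'-p_j}.
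\end{equation}
Hence $\|p_j'-p_j\|\le\|q_j\|$ and $\|x_j'-x_j\|\le\hat c_j^{1/2}\|q_j\|$. So $\{p_j'\}$ is bounded, $\hat c_jy_j'\to0$ and $u_j'\to0$. By Lemma \ref{lem:bdd}, $\{x_j'\}$ is bounded. Since the graph of $T$ is closed and $P^*=\{\bar p\}$, it follows that $p_j'\to\bar p$.

Inequality \eqref{necmono} also gives
\[
\ip{q_j}{p_j'-\bar p}\ge\ip{q_j}{p_j-\bar p}=t_j\big(\ip{q-\bar p}{e}+o(1)\big).
\]
Therefore $\hat c_j\|p_j'-\bar p\|\to\infty$, while $\hat c_j\|(y_j',u_j')\|\to\|q-\bar p\|$. A subsequence of the primed sequence is thus bad, and along it $p_j'$ is eventually admissible.

Finally, $p_j'=q-\hat c_ju_j'$ as required by \eqref{iter}. Criterion \eqref{crit}, multiplied by $\hat c_j^2$, becomes
\[
2|\ip{w-x_j'}{\hat c_jy_j'}|+\|\hat c_jy_j'\|^2\le\sigma\|q-p_j'\|^2.
\]
The left side tends to $0$ and the right side to $\sigma\|q-\bar p\|^2>0$. Any sufficiently large $j$ in the subsequence proves the claim.
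\end{proof}

\subsection{Sharpness of the hypotheses}\label{sec:sharp}

In this subsection $\sigma\in(0,1)$ and $c_k\equiv c$. The examples use the following device. To \emph{pad} a problem, we add a scalar variable $x_0$ and add $\iota_{\{0\}}(x_0)$ to $f$. Padding leaves $d$ and $P^*$ unchanged, and it preserves \eqref{pdeb} and \eqref{meb} with the same constants.

\begin{lemma}\label{lem:pad}
Let sequences with $p^0\in\cK$ satisfy \eqref{iter}, and put $\pi_k=\ip{w^{k-1}-x^k}{y^k}$. Suppose that $\{w^k\}$ is bounded, that $\sum_k|\ip{x^k}{y^k}|<\infty$, and that for some $K>0$
\[
\pi_k^2\le K^2\big(\sigma\|u^k\|^2-\|y^k\|^2\big)\qquad\forall k\ge1.
\]
Then $\{p^k\}$ is the multiplier sequence of a run for the padded problem.
\end{lemma}
\begin{proof}
We have $x^k_0=0$, and the new component $y_0^k$ may be any real number. Choose $w_0^0$ with
\[
(w_0^0)^2\ge K^2+\sup_k\|w^k\|^2+2c\sum_k|\ip{x^k}{y^k}|.
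\]
Put $y_0^k=-\pi_k/w_0^{k-1}$ and $w_0^k=w_0^{k-1}-cy_0^k$. Expanding the squares gives
\[
(w_0^k)^2+\|w^k\|^2\ge(w_0^{k-1})^2+\|w^{k-1}\|^2-2c\ip{x^k}{y^k}.
\]
By induction $|w_0^k|\ge K$ for all $k$, so the recursion is well defined. For the padded problem the inner product in \eqref{crit} vanishes, and $\|y^k\|^2+(y_0^k)^2\le\|y^k\|^2+\pi_k^2/K^2\le\sigma\|u^k\|^2$.
\end{proof}

In each example $u^k=(p^{k-1}-p^k)/c$.

\begin{example}[The threshold cannot be lowered]
Let $\cX=\R$, $f=0$ and $h(x)=x/\kappa$. Then $T(x,p)=(p/\kappa,-x/\kappa)$. So \eqref{pdeb} holds, \eqref{meb} holds with $\alpha=\kappa$ and $\beta=0$, and $\gamma=\theta=\kappa\sqrt\sigma$. For a square summable sequence $t_k\downarrow0$ put
\[
p^k=(-1)^kt_k,\qquad x^k=-\kappa u^k,\qquad y^k=p^k/\kappa,\qquad w^k=c\sum_{j>k}y^j.
\]
Then \eqref{iter} holds, $x^k\to0$, and both $\pi_k$ and $x^ky^k$ are $O(t_{k-1}^2)$. Also
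\[
\kappa^2\big(\sigma|u^k|^2-|y^k|^2\big)=\gamma^2c^{-2}(t_{k-1}+t_k)^2-t_k^2.
\]
If $c\le2\gamma$, take $t_k=1/(k+1)$. The right side is at least $t_k(t_{k-1}-t_k)\ge(k+1)^{-3}$, so Lemma \ref{lem:pad} gives a run with $\dist(p^k,P^*)=1/(k+1)$. Hence the thresholds in Theorem \ref{thm:main}(a),(c) and Proposition \ref{prop:zc} are exact, and equality cannot be allowed.

If $c>2\gamma$, take $t_k=r^k$ with $0<r<\gamma/(c-\gamma)$. The right side is a positive multiple of $r^{2k}$, and the lemma applies again. So for $\beta=0$ the moduli in \eqref{resb} and \eqref{resc}, which both equal $\gamma/(c-\gamma)$, cannot be improved.
\end{example}

\begin{example}[A dual error bound is not enough]\label{ex:dual}
Let $\cX=\R^2$, $f(x)=\frac12\max\{0,x_1^2-x_2\}^2$ and $h(x)=x_2$. Then $X^*=\{0\}$. The dual function is $d(p)=-p^2/2$ for $p\ge0$ and $-\infty$ otherwise, so it is strongly concave. Let $c>0$ be arbitrary. Put $w^0=0$ and
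\[
p^k=(k+k_0)^{-3},\qquad x^k=\big(\sqrt{p^k-u^k},\,-u^k\big),\qquad y^k=(2p^kx_1^k,\,0).
\]
Here $u^k$ has exact order $(k+k_0)^{-4}$, and $\|y^k\|\le2(k+k_0)^{-9/2}$. For large $k_0$ we therefore have $u^k\le p^k$ and $\|y^k\|^2\le\sigma|u^k|^2/2$ for all $k\ge1$. Direct differentiation gives $(y^k,u^k)\in T(x^k,p^k)$. The sequences $\{x^k\}$ and $\{w^k\}$ are bounded and $\sum\|y^k\|<\infty$, so Lemma \ref{lem:pad} applies. For every fixed penalty parameter we thus obtain a run that converges only sublinearly. This contrasts with the results for summable criteria in \cite{roc76,cui}.
\end{example}

\begin{example}[The condition on $\{x^k\}$ cannot be omitted]
Let $f=\iota_\Omega$ for the self-dual cone $\Omega=\{x\in\R^3:x_1^2\le2x_2x_3,\ x_2,x_3\ge0\}$, and let $h(x)=x_3$. Then $P^*=[0,\infty)$, and $(y,u)\in T(x,p)$ means that
\[
u=-x_3,\qquad x\in\Omega,\qquad (0,0,p)-y\in\Omega,\qquad\ip{x}{(0,0,p)-y}=0.
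\]
This forces $p\ge y_3$, so \eqref{meb} holds on the whole graph of $T$ with $\alpha=1$ and $\beta=0$. Let $c>0$ be arbitrary. Put $w^0=0$, $p^k=1-1/(k+1)$, $v_k=-u^k>0$ and
\[
x^k=\Big(\Gamma,\frac{\Gamma^2}{2v_k},v_k\Big),\qquad y^k=p^k\Big(\frac{2v_k}{\Gamma},-\frac{2v_k^2}{\Gamma^2},0\Big).
\]
These points satisfy the four relations above, and $\ip{x^k}{y^k}=p^kv_k$ is summable. For a large constant $\Gamma$ we have $\|y^k\|^2\le\sigma v_k^2/2$. Then $\{w^k\}$ is bounded and $\pi_k=O(v_k)$. Lemma \ref{lem:pad} gives a run with $|p^k-\bar p|=1/(k+1)$. In this run $\dist(x^k,X^*)\ge\Gamma$.
\end{example}

\subsection{A class of problems satisfying the error bound}

Suppose now that
\begin{equation}\label{ridge}
f(x)=\sum_{i=1}^n\phi_i(\ip{b_i}{x}),\qquad G(x)=Ax-a,
\end{equation}
where $b_i\ne0$ and each $\phi_i$ is a convex function on $\R$ that is either finite or proper polyhedral. For such problems the phenomenon of Example \ref{ex:dual} cannot occur. The dual calmness condition of \cite{cui} at $\bar p\in P^*$ asks for $\beta,\epsilon>0$ such that
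\begin{equation}\label{dcalm}
\dist(p,P^*)\le\beta\|u\|\quad\text{whenever }u\in\partial(-d)(p),\ \|p-\bar p\|\le\epsilon,\ \|u\|\le\epsilon.
\end{equation}

\begin{theorem}\label{thm:ridge}
Under \eqref{ridge} there is a constant $\alpha$, depending only on $A$ and $b_1,\dots,b_n$, such that the following hold.
\begin{enumerate}
\item[(a)] Condition \eqref{dcalm} implies the multiplier error bound at $(X^*,\bar p)$ with constants $\alpha,\beta$. In that case every run with dual limit $\bar p$ and $\liminf c_k>2\gamma$ satisfies, for all large $k$,
\[
\dist(p^k,P^*)\le\frac{\theta}{\sqrt{c_k^2-2\gamma c_k+\theta^2}}\,\dist(p^{k-1},P^*).
\]
No condition on $\{x^k\}$ is needed.
\item[(b)] If each $\phi_i$ is polyhedral or has a locally Lipschitz derivative on $\R$, then \eqref{dcalm} holds at every $\bar p\in P^*$.
\end{enumerate}
\end{theorem}

Part (b) covers, for example, sums of logistic, Huber, hinge, $\ell_1$ and $\ell_q^q$ terms with $q\ge2$, under polyhedral constraints. The tools in the proof are classical. Part (a) uses the exchange argument behind proximity theorems for separable convex programs \cite{hoch}, and part (b) uses Hoffman's bound \cite{hoffman} in the manner of \cite{lt}.

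\begin{proof}
For $v=(\xi,p)\in\R^n\times\R^m$ define
\[
Mv=\sum_i\xi_ib_i+A^*p,\qquad\Psi(v)=\sum_i\phi_i^*(\xi_i)+\ip{a}{p}+\iota_\cK(p),\qquad\Psi_u(v)=\Psi(v)-\ip{u}{p}.
\]
The functions $\Psi$ and $\Psi_u$ are closed, convex and separable. By \cite[Theorems 20.1 and 23.8]{rocbook},
\[
-d(p)=\min_\xi\{\Psi(\xi,p):M(\xi,p)=0\},
\]
and $(y,u)\in T(x,p)$ holds if and only if some $v=(\xi,p)$ satisfies $Mv=y$ and $M^*x\in\partial\Psi_u(v)$. Such a $v$ minimizes $\Psi_u$ over $M^{-1}(y)$.

We first choose $\alpha$ so that each $z\in\R^{n+m}$ admits a vector $r$ with
\begin{equation}\label{conf}
Mr=Mz,\qquad r_l\text{ between }0\text{ and }z_l\text{ for all }l,\qquad\|r\|\le\alpha\|Mz\|.
\end{equation}
Let $r$ have least norm subject to the first two conditions. Let $O$ be the closed cone of vectors each of whose components is zero or has the sign of the corresponding component of $r$. Then $O\cap\ker M=\{0\}$, since subtracting a small multiple of a nonzero element would shorten $r$. By compactness, $\|\cdot\|\le\alpha_O\|M\cdot\|$ on $O$ for some $\alpha_O$. Only finitely many cones $O$ occur, and we let $\alpha$ be the largest $\alpha_O$.

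\emph{(a)} Let $(y,u)\in T(x,p)$, with $v$ as above. The set $\ker M\cap\dom\Psi$ is nonempty because $d$ is finite on $P^*$. For any $v'$ in this set, take $r$ from \eqref{conf} with $z=v-v'$. Convexity in each coordinate gives
\[
\Psi_u(v-r)+\Psi_u(v'+r)\le\Psi_u(v)+\Psi_u(v').
\]
Since $M(v'+r)=y$, we have $\Psi_u(v'+r)\ge\Psi_u(v)$, and so $\Psi_u(v-r)\le\Psi_u(v')$. The point $v-r$ lies in $\ker M$, within distance $\alpha\|y\|$ of $v$. By lower semicontinuity, $\Psi_u$ therefore attains its minimum over $\ker M$ at a point $(\hat\xi,\hat p)$ within that distance of $v$. This means that
\[
u\in\partial(-d)(\hat p),\qquad\|p-\hat p\|\le\alpha\|y\|.
\]
Applying \eqref{dcalm} at $\hat p$ gives \eqref{meb} for $p$ near $\bar p$ and small $(y,u)$, with no restriction on $x$. Moreover, $\ip{u}{\hat p-p^*}\ge0$ for all $p^*\in P^*$, so $\ip{u}{p-p^*}\ge-\alpha\|y\|\|u\|$. Along a run this yields
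\[
\|p^{k-1}-p^*\|^2\ge\|p^k-p^*\|^2+c_k(c_k-2\gamma)\|u^k\|^2.
\]
Take $p^*=\Pi_{P^*}(p^{k-1})$ and use $\dist(p^k,P^*)\le\theta\|u^k\|$ to obtain the stated rate.

\emph{(b)} Fix $x^*\in X^*$ and $v^*=(\xi^*,\bar p)\in\ker M$ with $M^*x^*\in\partial\Psi(v^*)$. Write
\[
\Psi(v)-\Psi(v^*)-\ip{M^*x^*}{v-v^*}=\sum_l\psi_l(v_l),
\]
where $\psi_l\ge0$ and $\psi_l(v_l^*)=0$. Let $J_l$ be the closed interval on which $\psi_l$ vanishes. There is $C_0$ such that
\begin{equation}\label{qg}
\dist(s,J_l)^2\le C_0\psi_l(s)\quad\text{whenever }\psi_l(s)\le1.
\end{equation}
For polyhedral $\psi_l$ this holds because $\psi_l$ grows at least linearly away from $J_l$. Otherwise $l\le n$, and $\phi_l'$ has a Lipschitz constant $\ell\ge2$ within distance $1$ of $\ip{b_l}{x^*}$. The definition of the conjugate gives $\psi_l(s)\ge\tau(s-\xi^*_l)-\ell\tau^2/2$ for $|\tau|\le1$. Thus $\psi_l(s)\le1$ forces $|s-\xi_l^*|\le\ell$, and then $\psi_l(s)\ge(s-\xi_l^*)^2/(2\ell)$.

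The polyhedron $\Sigma=\ker M\cap\prod_lJ_l$ is the set of minimizers of $\Psi$ over $\ker M$, so the $p$-components of its points lie in $P^*$. Let $u\in\partial(-d)(p)$ with $\|p-\bar p\|\le1$ and $\|u\|\le1$. Choose $v=(\xi,p)\in\ker M$ with $\Psi(v)=-d(p)$. Then
\[
\sum_l\psi_l(v_l)=d(\bar p)-d(p)\le\|u\|\dist(p,P^*)\le1.
\]
By Hoffman's bound and \eqref{qg}, there is a constant $C_H$ independent of $v$ such that
\[
\dist(p,P^*)^2\le\dist(v,\Sigma)^2\le C_H\sum_l\dist(v_l,J_l)^2\le C_HC_0\|u\|\dist(p,P^*).
\]
This proves \eqref{dcalm}.
\end{proof}

\section{Conclusions}\label{sec:con}

Fast convergence of the augmented Lagrangian method with the Eckstein--Silva criterion is governed by an error bound on the multipliers in terms of the full KKT residual. When the primal iterates approach the solution set, this bound gives R-linear convergence above the exact threshold $2\alpha\sqrt\sigma$, and Q-linear convergence of the multipliers with modulus $O(1/c_k)$ for large penalty parameters. It is strictly weaker than the primal--dual bound used before, and it cannot be replaced by the dual bound that suffices for summable criteria. We have proved its necessity only for a unique multiplier and a bounded primal solution set. A characterization for nonunique multipliers, and the exact worst-case modulus for $\beta>0$, are not settled here.

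\begin{thebibliography}{99}\small
\bibitem{as} M. M. Alves and B. F. Svaiter. A note on Fej\'er-monotone sequences in product spaces and its applications to the dual convergence of augmented Lagrangian methods. \emph{Math. Program.} 155 (2016), 613--616.
\bibitem{bkw} H. H. Bauschke, M. Krishan Lal and X. Wang. Directional asymptotics of Fej\'er monotone sequences. \emph{Optim. Lett.} 17 (2023).
\bibitem{cui} Y. Cui, D. F. Sun and K.-C. Toh. On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming. \emph{Math. Program.} 178 (2019), 381--415.
\bibitem{es} J. Eckstein and P. J. S. Silva. A practical relative error criterion for augmented Lagrangians. \emph{Math. Program.} 141 (2013), 319--348.
\bibitem{ey} J. Eckstein and C. Yu. Two innovations in inexact augmented Lagrangian methods for convex optimization. arXiv:2503.11809.
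\bibitem{hs} N. T. V. Hang and E. Sarabi. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627.
\bibitem{hestenes} M. R. Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.} 4 (1969), 303--320.
\bibitem{hoch} D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM} 37 (1990), 843--862.
\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{ks} C. Kanzow and D. Steck. On error bounds and multiplier methods for variational problems in Banach spaces. arXiv:1807.04034.
\bibitem{lrs} X. Li, R. T. Rockafellar and D. F. Sun. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519.
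\bibitem{lt} Z.-Q. Luo and P. Tseng. On the linear convergence of descent methods for convex essentially smooth minimization. \emph{SIAM J. Control Optim.} 30 (1992), 408--425.
\bibitem{luque} F. J. Luque. Asymptotic convergence analysis of the proximal point algorithm. \emph{SIAM J. Control Optim.} 22 (1984), 277--293.
\bibitem{powell} M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher (ed.), \emph{Optimization}, Academic Press, 1969, 283--298.
\bibitem{qu} Y. Qu, X. Cai, H. Liu and D. Han. Convergence rate of inexact augmented Lagrangian method with practical relative error criterion for composite convex programming. \emph{Comput. Optim. Appl.} (2025).
\bibitem{rocbook} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{roc76} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.} 1 (1976), 97--116.
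\bibitem{roc21} R. T. Rockafellar. Advances in convergence and scope of the proximal point algorithm. \emph{J. Nonlinear Convex Anal.} 22 (2021), 2347--2374.
\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{rip2} L. Yang, J. Zhu, L. Liang and K.-C. Toh. Convergence analysis of a relative-type inexact preconditioned proximal ALM for convex nonlinear programming. arXiv:2510.25261.
\bibitem{zc} X.-Y. Zhao and L. Chen. On the linear and asymptotically superlinear convergence rates of the augmented Lagrangian method with a practical relative error criterion. arXiv:1910.06937.
\bibitem{ripalm} J. Zhu, L. Liang, L. Yang and K.-C. Toh. ripALM: A relative-type inexact proximal augmented Lagrangian method for linearly constrained convex optimization. arXiv:2411.13267.
\end{thebibliography}

\end{document}
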